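\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage[margin=1.2in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\begin{document}

\title{An Elementary Proof of a Convergence Bound for Chebyshev Semi-Iteration with a Complex Shift}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Block $\alpha$-circulant preconditioners for diffusion-based covariance operators lead to linear systems with matrix $A-\lambda I_N$. Here $A$ is symmetric positive definite and not a multiple of the identity, and the real part of $\lambda$ lies below the spectrum of $A$. Tabeart, G\"urol, Pearson and Weaver proved that Chebyshev semi-iteration, run with the exact spectral endpoints, has a strictly smaller asymptotic convergence factor for a non-real shift of this kind than for its real part. In this paper, we deduce their inequality from Pythagoras' theorem, applied once to each zero of the Chebyshev polynomial. The argument adapts a device from the analysis of shifted Krylov methods. It uses no complex square roots, no conformal map, and no asymptotics of Chebyshev polynomials off the real axis. It also gives an explicit gain over the real shift at every iteration.
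\end{abstract}

\section{Introduction}

In variational data assimilation, multiplication by a covariance matrix can be modelled by $\ell$ implicit diffusion steps. Each step is a solve with a symmetric positive definite (SPD) matrix $A\in\mathbb{R}^{N\times N}$, whose eigenvalues we denote by $\mu_1\ge\dots\ge\mu_N$. The steps may be gathered into one ``all-at-once'' system \cite{Weaver}, for which block circulant and $\alpha$-circulant preconditioners are available \cite{LinNg,McDonald}. After a scaled Fourier transform across the blocks, applying such a preconditioner amounts to $\ell$ independent solves with the matrices
\begin{equation}\label{eq:Bj}
B_j=A-\lambda_jI_N,\qquad \lambda_j=\alpha^{1/\ell}\exp\left(\frac{2\pi i(j-1)}{\ell}\right),\qquad j=1,\dots,\ell.
\end{equation}

Tabeart, G\"urol, Pearson and Weaver \cite{TGPW} treat these sub-problems by Chebyshev semi-iteration (CI), with endpoints $\mu_N-\lambda_j$ and $\mu_1-\lambda_j$. Their main theoretical result \cite[Theorem 4]{TGPW} concerns the asymptotic convergence factor $\rho$ of this method. If $\mu_1>\mu_N$, $0<\alpha<\mu_N^\ell$ and $\lambda_j\notin\mathbb{R}$, then
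\begin{equation}\label{eq:target}
\rho(\lambda_j)<\rho(\Re(\lambda_j))=\sigma_j:=\frac{\sqrt{\kappa(\Re(B_j))}-1}{\sqrt{\kappa(\Re(B_j))}+1},
\end{equation}
where $\kappa(\cdot)$ is the spectral condition number. Their rule for sharing iterations among the sub-problems is built on this bound.

The proof in \cite{TGPW} computes the growth rate of the Chebyshev polynomials at a complex point, and then estimates a complex square root through nested radicals. It can be shortened using the classical theory of CI in the complex plane, in which the growth rate is described by confocal ellipses \cite{Manteuffel}. Chebyshev estimates of this type appear for shifted Hermitian matrices in \cite{Freund,McLean}. Both routes first evaluate the complex convergence factor, and only then compare it with the real one.

In this paper, we show that this evaluation is unnecessary. The error matrices for $\lambda$ and $\Re(\lambda)$ differ by a scalar, which is a product over the zeros of a Chebyshev polynomial. These zeros are real, so each is farther from $\lambda$ than from $\Re(\lambda)$.

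Comparing two shifts through such a product is an established idea. It is used for multi-shift solvers by Jegerlehner \cite[Section 2.1]{Jegerlehner}, and for restarted GMRES by Frommer and Gl\"assner \cite{Frommer}. The closest antecedent known to us is due to Chen, Greenbaum, Musco and Musco \cite[Corollary 2.4, Eq.~(2.6) and Lemma 3.1]{Chen}. They compare complex and real shifts for the Lanczos method by bounding the same product factor by factor, with Ritz values in place of Chebyshev zeros. Our contribution is to observe that this device proves \eqref{eq:target}, including its strictness. None of the cited results is assumed in our proofs.

In Section \ref{sec:CI} we define the iteration and its convergence factor. In Section \ref{sec:conv} we prove \eqref{eq:target} and note some consequences. Section \ref{sec:compare} compares the proof with the existing arguments, and Section \ref{sec:concl} concludes.

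\section{Chebyshev semi-iteration for the shifted sub-problems}\label{sec:CI}

Throughout, $A$ is SPD and $B=A-\lambda I_N$ with $\lambda\in\mathbb{C}$. We assume that
\begin{equation}\label{eq:hyp}
\Re(\lambda)<\mu_N<\mu_1.
\end{equation}
This covers the whole setting of \eqref{eq:target}, since $\Re(\lambda_j)\le\alpha^{1/\ell}<\mu_N$. The condition $\mu_N<\mu_1$ is implicit in \cite{TGPW}, where the formulas divide by $\mu_1-\mu_N$.

Let $T_p$ be the Chebyshev polynomial of degree $p\ge1$, so that $T_p(\cos t)=\cos pt$ and $T_p(\cosh t)=\cosh pt$. Put
\[
q_p(z)=T_p\left(\frac{\mu_1+\mu_N-2z}{\mu_1-\mu_N}\right).
\]
Since $\cos pt$ vanishes $p$ times in $(0,\pi)$, all $p$ zeros $\theta_1,\dots,\theta_p$ of $q_p$ lie in $(\mu_N,\mu_1)$.

By definition, CI applied to $B$ with endpoints $\xi^{(N)}=\mu_N-\lambda$ and $\xi^{(1)}=\mu_1-\lambda$ has errors $e_p=\Omega_p(B)e_0$, where
\[
\Omega_p(z)=T_p\left(\frac{\xi^{(1)}+\xi^{(N)}-2z}{\xi^{(1)}-\xi^{(N)}}\right)\Big/\,T_p\left(\frac{\xi^{(1)}+\xi^{(N)}}{\xi^{(1)}-\xi^{(N)}}\right)=\frac{q_p(z+\lambda)}{q_p(\lambda)}.
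\]
The error matrix and the asymptotic convergence factor are therefore
\begin{equation}\label{eq:E}
E_p(\lambda):=\Omega_p(B)=\frac{q_p(A)}{q_p(\lambda)},\qquad
\rho(\lambda):=\limsup_{p\to\infty}\|E_p(\lambda)\|_2^{1/p}.
\end{equation}
Note that the shift enters $E_p(\lambda)$ only through the scalar denominator. One may also define $\rho$ as a limit, or through the maximum of $|\Omega_p|$ on the segment $[\xi^{(N)},\xi^{(1)}]$. Appendix \ref{app} checks that these conventions give the same number.

\section{Convergence of the inner iteration}\label{sec:conv}

\subsection{Convergence for a real shift}

We begin with the equality in \eqref{eq:target}. This is the textbook rate for an SPD matrix \cite[Section 5.3]{Axelsson}, which \cite{TGPW} quotes. We include the usual proof for completeness.

\begin{lem}\label{lem:real}
Let $a<\mu_N<\mu_1$, and set
\[
\kappa=\kappa(A-aI_N)=\frac{\mu_1-a}{\mu_N-a},\qquad \sigma=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.
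\]
Then $\|E_p(a)\|_2=2/(\sigma^p+\sigma^{-p})$ and $\rho(a)=\sigma$.
\end{lem}

\begin{proof}
We have $|q_p|\le1$ on $[\mu_N,\mu_1]$ and $q_p(\mu_N)=1$. As $A$ is symmetric, $\|q_p(A)\|_2=1$. Moreover,
\[
\frac{\mu_1+\mu_N-2a}{\mu_1-\mu_N}=\frac{\kappa+1}{\kappa-1}=\frac{\sigma+\sigma^{-1}}{2}=\cosh(\ln\sigma),
\]
so $q_p(a)=(\sigma^p+\sigma^{-p})/2$. This gives the stated norm, which lies between $\sigma^p$ and $2\sigma^p$.
\end{proof}

\subsection{Convergence for a complex shift}

We now prove the main result. The choice $\lambda=\lambda_j$ gives \eqref{eq:target}.

\begin{thm}\label{thm:main}
Let $\lambda=a+ib$, where $a<\mu_N<\mu_1$ and $b\in\mathbb{R}\setminus\{0\}$. Let $\sigma$ be as in Lemma \ref{lem:real}, and set
\[
\gamma=\left(1+\frac{b^2}{(\mu_1-a)^2}\right)^{-1/2}<1.
\]
Then $\|E_p(\lambda)\|_2\le\gamma^p\,\|E_p(a)\|_2$ for every $p\ge1$, and
\[
\rho(\lambda)\le\gamma\,\rho(a)<\rho(a)=\sigma.
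\]
\end{thm}

\begin{proof}
Each zero $\theta_k$ of $q_p$ is real, with $0<\theta_k-a<\mu_1-a$. Factorizing $q_p$ gives
\begin{equation}\label{eq:key}
\frac{|q_p(\lambda)|^2}{|q_p(a)|^2}
=\prod_{k=1}^p\frac{|\theta_k-\lambda|^2}{(\theta_k-a)^2}
=\prod_{k=1}^p\left(1+\frac{b^2}{(\theta_k-a)^2}\right)\ge\gamma^{-2p}.
\end{equation}
By \eqref{eq:E}, this says that $\|E_p(\lambda)\|_2\le\gamma^p\|E_p(a)\|_2$. Taking $p$-th roots and upper limits yields $\rho(\lambda)\le\gamma\rho(a)$. Finally, $\rho(a)=\sigma>0$ by Lemma \ref{lem:real}.
\end{proof}

This completes the proof of \eqref{eq:target}. Under the assumptions of Theorem \ref{thm:main}, three further facts can be read off:
\begin{itemize}
\item The SPD iteration count also suffices for the complex shift. For $0<\epsilon<1$, Lemma \ref{lem:real} and Theorem \ref{thm:main} give $\|e_p\|_2\le\epsilon\|e_0\|_2$ whenever $p\ge\operatorname{arccosh}(1/\epsilon)/\ln(1/\sigma)$. The same holds for the residuals $Be_p$, because $B$ commutes with $E_p(\lambda)$.
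\item Using $\theta_k>\mu_N$ in \eqref{eq:key} bounds the product from the other side, so that
\[
\frac{\mu_N-a}{|\mu_N-\lambda|}\,\sigma\le\rho(\lambda)\le\frac{\mu_1-a}{|\mu_1-\lambda|}\,\sigma.
\]
This quantifies the remark in \cite{TGPW} that \eqref{eq:target} tightens as the imaginary part tends to zero.
\item The estimate \eqref{eq:key} uses only the location of the zeros. It therefore holds if $q_p$ is replaced by any polynomial of degree $p$ with all its zeros in $[\mu_N,\mu_1]$.
\end{itemize}

\subsection{Ordering of the sub-problems}

It is noted in \cite[Section 3.2]{TGPW} that the bounds $\sigma_j$ increase with $\Re(\lambda_j)$, with the caveat that this statement concerns only the bounds. The same factorization orders the true convergence factors.

\begin{cor}\label{cor:order}
Let $\mu_1>\mu_N$ and $0<\alpha<\mu_N^\ell$. If two shifts in \eqref{eq:Bj} satisfy $\Re(\lambda_m)<\Re(\lambda_n)$, then $\rho(\lambda_m)<\rho(\lambda_n)$.
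\end{cor}

\begin{proof}
Since $|\lambda_m|=|\lambda_n|$, every $\theta\in[\mu_N,\mu_1]$ satisfies
\[
|\theta-\lambda_m|^2-|\theta-\lambda_n|^2=2\theta\,(\Re(\lambda_n)-\Re(\lambda_m))>0.
\]
Hence the continuous function $|\theta-\lambda_n|/|\theta-\lambda_m|$ has a maximum $\delta<1$ on this interval, and $|q_p(\lambda_n)|\le\delta^p|q_p(\lambda_m)|$. By \eqref{eq:E}, $\rho(\lambda_m)\le\delta\rho(\lambda_n)$. It remains to note that $\rho(\lambda_n)>0$, by Lemma \ref{lem:real} if $\lambda_n$ is real and by the lower bound above otherwise.
\end{proof}

\section{Comparison with existing arguments}\label{sec:compare}

All the arguments discussed here use the real case, Lemma \ref{lem:real}. They differ in how they handle the non-real point $x=(\mu_1+\mu_N-2\lambda)/(\mu_1-\mu_N)$.

The proof in \cite{TGPW} fixes a branch of $\sqrt{x^2-1}$ and shows that $|T_p(x)|^{1/p}\to|x+\sqrt{x^2-1}|$. It then writes $\Re(\sqrt{x^2-1})$ as a nested radical and verifies an algebraic inequality for it.

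The shortest alternative that we know is assembled from the classical theory (see \cite{Freund,Manteuffel}), and has four steps:
\begin{enumerate}
\item Invert the Joukowski map, showing that $x=(w+w^{-1})/2$ for some $w$ with $|w|>1$.
\item Use $T_p(x)=(w^p+w^{-p})/2$ to obtain $|T_p(x)|^{1/p}\to|w|$, and so $\rho(\lambda)=1/|w|$.
\item Identify the ellipse through $x$, which gives $|w|+|w|^{-1}=|x-1|+|x+1|>2\Re(x)=\sigma+\sigma^{-1}$.
\item Deduce $|w|>1/\sigma$ from the monotonicity of $r+r^{-1}$ for $r>1$.
\end{enumerate}
The single line \eqref{eq:key} replaces all four steps. There is no auxiliary variable, no branch to select, and no limit to evaluate at a complex point. The comparison is also obtained for each finite $p$. The classical route has the advantage of producing the exact value of $\rho(\lambda)$, from which Corollary \ref{cor:order} can be derived as well. That value is not needed for \eqref{eq:target}.

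\section{Conclusions}\label{sec:concl}

Nested CI for block $\alpha$-circulant preconditioners requires convergence estimates for SPD matrices with complex shifts. We reproved the estimate of \cite[Theorem 4]{TGPW}, for every non-real shift satisfying \eqref{eq:hyp}, from the fact that the zeros of the Chebyshev polynomial are real and lie in a fixed interval. The imaginary part of the shift multiplies the worst-case error after $p$ steps by at most $\gamma^p$, with $\gamma<1$ explicit. As in \cite{TGPW}, the result concerns the inner iteration in exact arithmetic with exact endpoints. It does not address how inexact inner solves affect the outer iteration.

\appendix
\section{Equivalent definitions of the convergence factor}\label{app}

Let $\lambda=a+ib$ satisfy \eqref{eq:hyp}. As in the proof of Lemma \ref{lem:real}, both $\|q_p(A)\|_2$ and the maximum of $|q_p|$ on $[\mu_N,\mu_1]$ equal one. Hence
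\[
\max_{z\in[\xi^{(N)},\xi^{(1)}]}|\Omega_p(z)|=\frac{1}{|q_p(\lambda)|}=\|E_p(\lambda)\|_2,
\]
so the segment and the matrix norm define the same factor.

The upper limit in \eqref{eq:E} is in fact a limit. Put $\theta(t)=\frac12(\mu_1+\mu_N)-\frac12(\mu_1-\mu_N)\cos t$, so that the zeros of $q_p$ are $\theta(t_k)$ with $t_k=(2k-1)\pi/(2p)$. The equalities in \eqref{eq:key} give
\[
\frac1p\ln\|E_p(\lambda)\|_2=\frac1p\ln\|E_p(a)\|_2-\frac1{2p}\sum_{k=1}^p\ln\left(1+\frac{b^2}{(\theta(t_k)-a)^2}\right).
\]
The first term on the right tends to $\ln\sigma$ by Lemma \ref{lem:real}. The second is a constant multiple of a midpoint Riemann sum of a continuous function on $[0,\pi]$, and so it also converges.

\end{document}
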